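\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hb}{\widehat b}
\newcommand{\Ds}{\Delta_{\rm shape}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
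\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Beyond Loss-Plus-Penalty Endpoints: An Exact Risk Barrier for
M-Estimators and Posteriors in Overparameterized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak directions of an overparameterized linear model shrink its strong
directions. A stopped, negative-shifted gradient path undoes this shrinkage
better than ridge regression does. We ask whether a different loss, penalty,
likelihood or prior could match the path when the eigenbasis is unknown. We
allow any objective that depends on the coefficients, the fitted values and
the labels. Our lower bound applies to global minimizers at which the
objective is smooth and nonstationary in the fitted values, to unique
minimizers of convex objectives, to interpolants, and to posterior draws. For
Gaussian designs whose implicit floor is comparable to the top eigenvalue,
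with or without a spectral gap, no such estimator with bounded fitted values
beats a benchmark built from rescaled ridge regression. In head--tail models
their optimal limiting risk is exactly the shape defect of rescaled ridgeless
regression. With two spikes this can be almost the risk of predicting zero,
while the shifted path is consistent. The proof rotates samples and covariates
together, and shows that an estimator below the barrier leaves unused
coefficient norm with which its objective could have been lowered.
\end{abstract}

\section{Introduction}

A long tail of weak covariates adds a nearly constant floor \(a\) to the sample
Gram matrix. Even the ridgeless fit then recovers only the fraction
\(q_j=\lambda_j/(\lambda_j+a)\) of the signal along a strong direction of
variance \(\lambda_j\) \citep{Kobak,TB}. \citet{Zhao} removes the floor by
stopping the negative-shifted gradient flow (NS-GF)
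\begin{equation}\label{eq:flow}
\dot b_t=n^{-1}X^\top(y-Xb_t)+ab_t,\qquad b_0=0,
\end{equation}
at a finite time. In head--tail models this path is consistent, and it is
polynomially better than negative ridge on the row space. Rescaling the
ridgeless fit is not enough. If direction \(j\) carries prediction energy
\(\Theta_j\), the best rescaling leaves the \emph{shape defect}
\begin{equation}\label{eq:shape}
\Ds=\inf_{c\in\R}\sum_{j\le k}\Theta_j(1-cq_j)^2 .
\end{equation}

The comparators in that work all use squared loss and Euclidean geometry. The
usual way to build an estimator is much more flexible: choose a loss and a
penalty and minimize their sum, or choose a likelihood and a prior and form the
posterior. This freedom can matter. With a single spike, the loss
\(\|Xb-y/q_1\|^2\) with a vanishing ridge penalty is consistent. It is
therefore natural to ask whether the advantage of the path disappears once the
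loss and the penalty are chosen well.

We show that it does not. We consider objectives
\begin{equation}\label{eq:objective}
b\longmapsto\Psi(b,Xb,y),
\end{equation}
which see the design only through the fitted values. The function \(\Psi\) need
not be separable, convex, or a sum of two terms. It may be built from the true
spectrum, signal profile and noise level. Only the orientation of the model is
unknown. Under the nondegeneracy conditions of
Definition~\ref{def:endpoint}, the best limiting risk of its minimizers and
posterior draws in a head--tail model is exactly \(\Ds\). A number introduced
to measure the failure of one estimator is thus the limit of the whole method.

The mechanism is geometric. Given the labels, a Gaussian design with unknown
orientation is invariant under rotations of the covariates and under rotations
of the samples that fix \(y\). We show that any coefficient vector below the
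barrier uses more norm than its fitted values require. A pair of rotations
keeps \(b\) and \(Xb\), and hence the objective value, while moving the excess
norm into any prescribed null direction of the design. A further small rotation
turns that direction into the row space and improves the fit. Concentration of
measure then shows that the original objective value was not the minimum.

\medskip\noindent\textbf{Positioning.}
The closest work falls into three groups. The first compares specific spectral
methods. Gradient descent dominates ridge regression \citep{Wu}, principal
component regression dominates monotone filters \citep{Kim}, and the shifted
path beats negative ridge \citep{Zhao}. \citet{Wu} also give a single-spike
model in which stochastic gradient descent escapes the floor. Early stopping
can be written as a quadratic penalty \citep{Ali,Sonthalia}, but that penalty
depends on the design.

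The second group optimizes over losses or penalties. \citet{Bean} and
\citet{Advani} do so within separable convex classes. \citet{CM} and
\citet{Tan} prove lower bounds for squared loss with convex penalties, under
isotropic and right-rotationally invariant designs respectively. Here the loss
and the penalty vary together, neither has to be convex or separable, and the
gap is between consistency and inconsistency.

The third group constructs problems on which a general principle fails.
\citet{Kale}, following \citet{Dauber}, give for every regularizer a stochastic
optimization problem that stochastic gradient descent solves and regularized
empirical risk minimization does not. Their loss is specially constructed and
the learner may not change it. \citet{RR} show, in a missing-data model, that
likelihood methods which ignore the design can fail to be uniformly consistent.
Our problem is well-specified Gaussian linear regression, and the learner
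chooses the loss.

The proof borrows standard devices: concentration on the rotation group, an
energy-increment argument, and the optimality conditions of trust-region
problems. Its last rotation plays the role of sprinkling in percolation, and
the convex case is in the spirit of the sharp feasibility thresholds of
\citet{ALMT}.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{A barrier for general objectives.}
Theorem~\ref{thm:general} bounds the risk of all these estimators by one
minimum-norm benchmark. It needs no spectral gap and no upper bound on the
dimension.
\item \textbf{The exact optimum in head--tail models.}
Theorem~\ref{thm:shape} identifies the optimal limiting risk as \(\Ds\). With
two distinct signal-bearing spikes, these M-estimators are inconsistent and no
prior gives posterior contraction, although the problem is learnable.
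\item \textbf{Tuning does not help.}
The bounds survive any selection, even by an oracle, among polynomially many
objectives (Corollary~\ref{cor:tuning}).
\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:model} defines the estimators and the benchmark.
Section~\ref{sec:results} states the risk bounds, and
Section~\ref{sec:discussion} discusses their scope. All proofs are in the
appendices.

\section{Endpoints, risk, and minimum-norm geometry}\label{sec:model}

Fix \(\Sigma=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)\) with
\(\lambda_1\ge\cdots\ge\lambda_p>0\), a signal \(\beta^\star\in\R^p\), and
\(\sigma_\varepsilon>0\). The orientation \(O\) is uniform on \(\SO(p)\). Given
\(O\), the \(n\) rows of \(X\) are independent \(N(0,O^\top\Sigma O)\), and
\[
y=XO^\top\beta^\star+\varepsilon,\qquad
\varepsilon\sim N(0,\sigma_\varepsilon^2I_n),\qquad
\Risk(b)=\|Ob-\beta^\star\|_\Sigma^2 .
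\]
The noise is independent of \((O,X)\), and \(\|z\|_\Sigma^2=z^\top\Sigma z\),
so \(\Risk\) is the excess prediction error. An estimator is a measurable
function of \((X,y)\) and independent randomness. Probabilities include \(O\).
By averaging, each of our lower bounds also holds at some fixed orientation.
The risk of a spectral method such as \eqref{eq:flow} has the same law at every
orientation.

\subsection{Loss-plus-penalty endpoints}

An \emph{objective} is a Borel function
\(\Psi:\R^p\times\R^n\times\R^n\to\R\cup\{+\infty\}\). It may depend on
\(n,\Sigma,\beta^\star,\sigma_\varepsilon\), but not on \(O\). A
\emph{minimizer} is a global minimizer of \eqref{eq:objective} with finite
value. We say that \(b\) has a \emph{descent ball of radius \(r\)} if some
\(v\in\R^n\) satisfies
\[
\|Xb-v\|=r,\qquad
\Psi(b,u,y)<\Psi(b,Xb,y)\quad\text{whenever }\|u-v\|<r .
\]
It then has descent balls of all smaller radii. This condition concerns only
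the fitted values and puts no restriction on a penalty.

\begin{definition}[Endpoints]\label{def:endpoint}
Fix \(M,L\ge1\). An estimator \(\hb\) is an \emph{endpoint on the event
\(\cG\)} if \(\|X\hb\|\le M\sqrt n\) on \(\cG\) and it is of one of the
following types.
\begin{itemize}[leftmargin=2.4em,itemsep=1pt]
\item[(S)] \emph{Smooth.} On \(\cG\), \(\hb\) is a minimizer and has a descent
ball of a given radius \(r\ge\log n\). Ties may be broken in any way.
\item[(C)] \emph{Convex.} On \(\cG\), the sublevel sets of
\(\Psi(\cdot,\cdot,y)\) are convex and \(\hb\) is the unique minimizer.
\item[(I)] \emph{Interpolating.} On \(\cG\),
\(\|X\hb-\varphi(y)\|\le\sqrt n/\log n\) for a given function \(\varphi\).
\item[(P)] \emph{Posterior.} \(\hb\) is drawn from the law proportional to
\(e^{-\Psi(b,Xb,y)}\pi(db)\), for a given prior \(\pi\). On \(\cG\), each
function \(\Psi(b,\cdot,y)\) is \(L\sqrt n\)-Lipschitz on
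\(\{\|u\|\le2M\sqrt n\}\).
\end{itemize}
For the last three types we set \(r=\infty\).
\end{definition}

Some condition of this kind is necessary, because every estimator minimizes
\(\Psi\equiv0\). The bound on \(\|X\hb\|\) amounts to a bounded mean squared
training error. Corollary~\ref{cor:flat} removes it in a flat-tail model.

\medskip\noindent\textbf{Examples.}
Let \(\Psi=\sum_i\ell(u_i,y_i)+\Omega(b)\) with \(\partial_u^2\ell\le1\) and
with \(\Omega\) arbitrary. The quadratic upper bound on the loss gives a
descent ball with
\[
r^2=\sum_{i=1}^n\{\partial_u\ell(x_i^\top\hb,y_i)\}^2 .
\]
Type (S) only asks that this sum of \(n\) terms reach \(\log^2n\). It allows
Huber and redescending losses, nonconvex penalties, subset selection, and
weight decay in any parameterization of \(b\).

If the loss is smooth and strongly convex with bounded condition number, then
\(r\gtrsim\|X\hb-\varphi(y)\|\), where \(\varphi(y)\) minimizes the loss. Every
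minimizer with bounded fitted values then falls under (S) or (I), whatever the
penalty. The same holds whenever \(\Psi\) is a strictly increasing function of
\(\|u-\varphi(y)\|\) for each \(b\), as in the square-root lasso. Type (C)
allows nonsmooth losses and hard constraints. Type (P) allows any prior with a
Gaussian, Laplace or Student likelihood.

\subsection{The minimum-norm benchmark}

Call a vector \(m\) in the row space of \(X\) \emph{\(\delta\)-minimal} if
\[
\|m\|^2\le\|m'\|^2+\delta
\quad\text{for all \(m'\) with }y^\top Xm'=y^\top Xm,\ \ \|Xm'\|=\|Xm\| .
\]
Our benchmark is
\[
R^\star_\delta=\inf\{\Risk(m):m\text{ is \(\delta\)-minimal}\}.
\]
Write \(\widehat\Sigma=X^\top X/n\) and \(K=XX^\top/n\), and let
\(\widehat\mu_1\ge\widehat\mu_2\ge\cdots\) be the eigenvalues of \(K\).

\begin{proposition}[Minimal vectors are rescaled ridge solutions]
\label{prop:geometry}
Let \(K\succ0\) and \(y\ne0\), and let \(m^\star\) be \(0\)-minimal. Either
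\(m^\star\) is a multiple of the ridgeless solution, or
\[
(I-\vartheta\widehat\Sigma)m^\star=cX^\top y/n
\quad\text{for some }c\in\R,\ \vartheta\le1/\widehat\mu_2 .
\]
In the second case, every \(\delta\)-minimal \(m\) with the same values of
\(y^\top Xm\) and \(\|Xm\|\) satisfies
\((m-m^\star)^\top(I-\vartheta\widehat\Sigma)(m-m^\star)\le\delta\).
\end{proposition}

Away from poles, the filter of \(m^\star\) is a multiple of \(\mu/(\mu-\nu)\)
with \(\nu=1/\vartheta\). The shifts \(0<\nu<\widehat\mu_2\) are excluded, and
in a multi-spike model these include the shift that cancels the floor.

\section{Gaussian models with a floor: the endpoint barrier}\label{sec:results}

\subsection{Case I: General spectra}

\begin{assumption}[A floor at the scale of the spectrum]\label{ass:general}
The model satisfies
\[
\lambda_1\le M,\qquad \tr\Sigma\le Mn,\qquad
\sum_{j>2n}\lambda_j\ge n/M,\qquad \|\beta^\star\|_\Sigma^2\le M .
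\]
\end{assumption}

This includes every well-conditioned proportional design with
\(p/n\to\gamma>2\), as well as designs with \(p\gg n\). The signal may occupy
the whole spectrum.

\begin{theorem}[Endpoint barrier]\label{thm:general}
Under Assumption~\ref{ass:general}, let \(0<\delta<1\). There are
\(c,C,n_0>0\), depending only on \(M,L,\delta\), such that for \(n\ge n_0\)
every endpoint \(\hb\) on an event \(\cG\) satisfies
\[
\Pp\bigl(\cG\cap\{\Risk(\hb)\le R^\star_\delta-\delta\}\bigr)
\le C\exp\{-c\min(r^2,n)\}.
\]
\end{theorem}

The constants do not depend on the objective, the prior or \(p\). The proof is
in Appendix~\ref{app:general}.

\subsection{Case II: Head--tail spectra and the shape defect}

\begin{assumption}[Head--tail model]\label{ass:spike}
The integer \(k\), the spikes \(\lambda_1,\ldots,\lambda_k\), the coefficients
\(\beta_1^\star,\ldots,\beta_k^\star\), the noise level and the floor \(a>0\)
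are fixed. The tail carries no signal and satisfies
\(\sum_{j>k}\lambda_j=na\) and \(\lambda_{k+1}\to0\). Put
\(\Theta_j=\lambda_j(\beta_j^\star)^2\), and assume
\(\Theta_H=\sum_{j\le k}\Theta_j>0\).
\end{assumption}

This is the heterogeneous-head model of \citet{Zhao} with a fixed head.

\begin{theorem}[The shape defect is the exact optimum]\label{thm:shape}
Under Assumption~\ref{ass:spike}, the following hold as \(n\to\infty\).
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item For every \(\epsilon>0\), uniformly over all endpoints,
\[
\Pp\bigl(\cG\cap\{\Risk(\hb)\le\Ds-\epsilon\}\bigr)\longrightarrow0 .
\]
This remains true if \(M\) and \(L\) tend to infinity slowly enough, at a rate
that does not depend on the tail.
\item Let \(c\) attain \eqref{eq:shape} and let \(\alpha_n\downarrow0\). The
minimizer of \(n^{-1}\|Xb-cy\|^2+\alpha_n\|b\|^2\), which is of type (C), has
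risk tending to \(\Ds\) in probability.
\item The risk of NS-GF at a fixed time \(t\) tends in probability to
\(\sum_j\Theta_je^{-2t\lambda_j}\). It tends to zero if \(t\to\infty\) slowly
enough.
\end{enumerate}
\end{theorem}

Part (a) is the new statement. Parts (b) and (c) are limiting forms of
calculations in \citet{Zhao}, and we include their short proofs.

\begin{corollary}[No condition on the size of the fit]\label{cor:flat}
In Assumption~\ref{ass:spike}, take a flat tail of dimension \(\gamma_Tn\) and
level \(a/\gamma_T\). If \(\gamma_T\to\infty\) slowly enough, then
Theorem~\ref{thm:shape}(a), with slowly growing \(M\) and \(L\), holds without
the requirement \(\|X\hb\|\le M\sqrt n\). In particular, under the true
likelihood and any sequence of priors, the expected posterior mass of
\(\{b:\Risk(b)\le\Ds-\epsilon\}\) tends to zero.
\end{corollary}

\noindent\textbf{A two-spike example.}
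The defect is positive exactly when two distinct spike levels carry signal.
For \(k=2\) and \(\Theta_1/\Theta_2=q_2/q_1\),
\[
\frac{\Ds}{\Theta_H}=\left(\frac{q_1-q_2}{q_1+q_2}\right)^2 .
\]
With \(a=1\) and spikes \((9,1/9)\), every endpoint leaves at least \(64\%\) of
the signal unexplained in the limit. As \(\lambda_2\downarrow0\) this fraction
tends to one. For each fixed pair of spikes, NS-GF recovers the whole signal.

\subsection{From a single objective to tuned families}

A union bound extends Theorem~\ref{thm:general} to data-driven choices of the
loss, the penalty and their parameters.

\begin{corollary}[Arbitrary selection]\label{cor:tuning}
In Theorem~\ref{thm:general}, let \(\hb_1,\ldots,\hb_N\) be endpoints on events
\(\cG_1,\ldots,\cG_N\), each with radius at least \(r\). For any random index
\(J\),
\[
\Pp\bigl(\cG_J\cap\{\Risk(\hb_J)\le R^\star_\delta-\delta\}\bigr)
\le CN\exp\{-c\min(r^2,n)\}.
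\]
\end{corollary}

The index may depend on the design, on validation data, or on the true risks.
Grids of polynomial size are always allowed. When \(r\gtrsim\sqrt n\), so are
grids of size \(e^{o(n)}\).

\section{Discussion}\label{sec:discussion}

The advantage of the shifted path is not an artifact of comparing it with
ridge. It holds against losses, penalties, likelihoods and priors chosen with
knowledge of everything except the orientation.

\medskip\noindent\textbf{What escapes the barrier.}
The essential restriction in \eqref{eq:objective} is that the design enters
only through \(Xb\). Negative ridge, as defined by \citet{Zhao}, lies outside
this class because it is constrained to the row space of \(X\). So does the
convex criterion
\(\|(\widehat\Sigma-aI)b-X^\top y/n\|^2+\alpha\|b\|^2\). By
\eqref{eq:filter} below, its limiting risk is
\(\sum_j\Theta_j\alpha^2/(\lambda_j^2+\alpha)^2\), which vanishes with
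\(\alpha\). The obstruction is therefore not convergence to an optimum. To
remove the floor one has to use more of the design than its fitted values.

\medskip\noindent\textbf{What is not proved.}
The results do not cover local minimizers or posterior means. They also leave
out objectives that are nonconvex, noninterpolating and have no descent ball at
the minimizer. Gaussianity is used to rotate the samples. The tolerance
\(\delta\) is fixed, and we claim no useful rate in it. We prove that the
benchmark is attained only in Case II.

\appendix

\section{Standard facts and proof of the benchmark geometry}

We use the following facts. See \citet[Chapter~5]{Meckes} for (F1),
\citet{Vershynin} for (F2)--(F4), and \citet{MS} for (F5).

\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em,itemsep=2pt]
\item Give \(\SO(m)\), or the unit sphere of \(\R^m\), its uniform measure and
\(\sqrt m\) times its Euclidean metric, where \(m\ge3\). These spaces and their
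\(\ell_2\) products satisfy a log-Sobolev inequality with an absolute constant.
Hence a set of measure at least \(e^{-x}\), \(x\ge1\), has a
\(C\sqrt x\)-neighborhood of measure at least \(1-e^{-x}\).
\item The projection of a uniform unit vector of \(\R^m\) on a fixed
\(j\)-dimensional subspace has norm at most \(C\sqrt{(j+x)/m}\), with
probability at least \(1-e^{-x}\).
\item (Sudakov.) A set of Gaussian width \(w\) has an \(\epsilon\)-net of size
at most \(\exp(Cw^2/\epsilon^2)\).
\item For independent \(z_j\sim N(0,I_n)\) and weights \(\alpha_j\ge0\), with
probability at least \(1-2e^{-n}\),
\[
\Bigl\|\frac1n\sum_j\alpha_j(z_jz_j^\top-I_n)\Bigr\|_{\rm op}
\le C\Bigl\{\Bigl(\frac1n\sum_j\alpha_j^2\Bigr)^{1/2}+\max_j\alpha_j\Bigr\}.
\]
Also \(n^{-1}\sum_{j\le2n}z_jz_j^\top\succeq cI_n\) with probability at least
\(1-2e^{-cn}\).
\item If \(x\) minimizes \(x^\top Bx+2h^\top x\) on a centered sphere of
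positive radius, then \(Bx+h=\vartheta x\) for some \(\vartheta\) with
\(B\succeq\vartheta I\).
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Parameterize the row space by \(u=Xm/\sqrt n\). Then
\(m=X^\top K^{-1}u/\sqrt n\) and \(\|m\|^2=u^\top K^{-1}u\). The constraints
fix the component of \(u\) along \(y\) and the norm of its component in
\(y^\perp\). If that norm is zero, \(m^\star\) is a multiple of the ridgeless
solution. Otherwise (F5) shows that \((K^{-1}-\vartheta I)u^\star\) is a
multiple of \(y\) and that \(K^{-1}\succeq\vartheta I\) on \(y^\perp\).
Interlacing gives \(\vartheta\le1/\widehat\mu_2\), and multiplication by
\(X^\top\) gives the stated equation. For feasible \(u\), expanding around
\(u^\star\) gives
\[
\|m\|^2-\|m^\star\|^2=(u-u^\star)^\top(K^{-1}-\vartheta I)(u-u^\star)
=(m-m^\star)^\top(I-\vartheta\widehat\Sigma)(m-m^\star).\qedhere
\]
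\end{proof}

\section{Proofs for Case I}\label{app:general}

In this appendix \(c,C>0\) depend only on \(M,L,\delta\), and \(n\) is large.

\subsection{Reduction to two random rotations}

Let \((X_0,y)\) be a sample from the model with \(O=I\). Given this sample, let
\(U\) be uniform among the rotations of \(\R^n\) that fix \(y\), and let \(O\)
be independent and uniform on \(\SO(p)\). Given \(y\), the matrix \(X_0\) is
\(y\) times a deterministic row vector, plus a matrix with independent,
identically distributed, centered Gaussian rows. Hence \((UX_0,y)\) has the law
of \((X_0,y)\), and we may take
\[
X=X(\omega)=UX_0O,\qquad\omega=(U,O).
\]
The benchmark \(R_\delta^\star\) does not depend on \(\omega\). It is at most
\(M\), because \(m=0\) is minimal.

With probability at least \(1-Ce^{-cn}\), the eigenvalues of
\(X_0X_0^\top/n\) lie in \([c,C]\). The upper bound is (F4). For the lower
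bound, apply (F4) to the columns \(j>2n\) if \(\lambda_{2n}\) is below a small
constant, and to the first \(2n\) columns otherwise. From now on we fix such an
\((X_0,y)\) with \(y\ne0\). Probabilities refer to \(\omega\) and to the
estimator's own randomness.

Let \(\cV\) be the row space of \(X_0\), \(P\) its projector, and
\(\cN=\cV^\perp\). Thus \(\dim\cV=n\) and \(\dim\cN>p/2\). Put
\(A=X_0^\top X_0/n\) and \(g=X_0^\top y/\|X_0^\top y\|\). A rotation
\(S\in\SO(\cN)\), extended by the identity on \(\cV\), does not change the
data:
\begin{equation}\label{eq:null}
X(U,SO)=X(U,O).
\end{equation}

\begin{lemma}[The null component]\label{lem:null}
There is \(\rho=C\sqrt{p/n}\) with the following property. Outside an event of
probability \(Ce^{-cn}\), the inequalities \(\|X\hb\|\le M\sqrt n\) and
\(\Risk(\hb)\le R^\star_\delta-\delta\) imply that \(O\hb\) lies in
\[
\cT=\bigl\{\theta:\ \|\theta\|\le\rho,\ \ \|X_0\theta\|\le M\sqrt n,\ \
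\|P\theta-\beta^\star\|_\Sigma^2\le R^\star_\delta-\delta/2\bigr\}.
\]
Moreover, \(\Pp(O\hb\in\cT,\ |\ip{O\hb}{z}|>1)\le Ce^{-cn}\) for each unit
\(z\in\cN\).
\end{lemma}

\begin{proof}
Write \(O\hb=\theta_1+\theta_0\) with \(\theta_1\in\cV\) and
\(\theta_0\in\cN\). By \eqref{eq:null}, given \(\theta_1\) and
\(\|\theta_0\|\), the direction of \(\theta_0\) is that of a standard Gaussian
vector \(\xi\) in \(\cN\). The mean of \(\|\xi\|_\Sigma^2\) is at least
\(\sum_{j>n}\lambda_j\ge n/M\), and \(\|\Sigma\|_{\rm op}\le M\). Put
\(\epsilon=\delta/(4M)\). Gaussian concentration gives, with probability at
least \(1-Ce^{-cn}\),
\[
\|\xi\|^2\le2p,\qquad\|\xi\|_\Sigma^2\ge\frac n{2M},\qquad
|\xi^\top\Sigma(\theta_1-\beta^\star)|
\le\epsilon\|\xi\|_\Sigma\|\theta_1-\beta^\star\|_\Sigma .
\]
On this event
\(\Risk(\hb)\ge(1-\epsilon)
(\|\theta_1-\beta^\star\|_\Sigma^2+\|\theta_0\|_\Sigma^2)\) and
\(\|\theta_0\|^2\le4M(p/n)\|\theta_0\|_\Sigma^2\). The bound on the fitted
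values gives \(\|\theta_1\|\le C\). This proves the first claim. The second
follows from (F2).
\end{proof}

It remains to bound the probability of \(\cE=\cG\cap\{O\hb\in\cT\}\).

We will use (F1) in the following form. If \(t\ge1\) and a set \(\mathcal A\)
of pairs \((U,O)\) has probability at least \(e^{-6t}\), then with probability
at least \(1-e^{-t}\) there is \(\omega'=(U',O')\in\mathcal A\) with
\(\|U-U'\|_{\rm op}\le C\sqrt{t/n}\) and \(\|O-O'\|_{\rm op}\le C\sqrt{t/p}\).
For every \(b\) with \(\|b\|\le\rho\) and \(\|X(\omega')b\|\le C\sqrt n\), this
gives
\begin{equation}\label{eq:blow}
\|Ob-O'b\|\le C\sqrt{t/n},\qquad\|X(\omega)b-X(\omega')b\|\le C\sqrt t .
\end{equation}

\subsection{Low risk leaves unused norm}

For nonzero \(d\in\cV\cap g^\perp\), define
\[
\theta^d=\theta-2\frac{\ip{\theta}{Ad}}{\ip d{Ad}}\,d .
\]
The vector \(X_0\theta^d\) is the reflection of \(X_0\theta\) along \(X_0d\).
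This reflection fixes \(y\), because \(X_0d\perp y\).

\begin{lemma}[A shortening reflection]\label{lem:short}
There is a set \(\mathcal D\) of at most \(C\) nonzero vectors in
\(\cV\cap g^\perp\) such that every \(\theta\in\cT\) satisfies
\(\|\theta^d\|^2\le\|\theta\|^2-\delta/2\) for some \(d\in\mathcal D\).
\end{lemma}

\begin{proof}
The claim depends only on \(P\theta\). We may thus assume that \(\theta\) lies
in the ball \(\mathcal B\) of \(\cV\) of some radius \(M_1=M_1(M)\). Let
\(\epsilon>0\) be small. In this proof the constants in \(O(\cdot)\) depend only
on \(M\).

Put \(\phi(m)=(\ip gm,\ip m{Am},\|m\|^2)\). Choose a set
\(\mathcal B_0\subset\mathcal B\) of size \(O(\epsilon^{-3})\) whose image is
an \(\epsilon\)-net of \(\phi(\mathcal B)\). Define subspaces of \(\cV\) by
\[
W_0=\operatorname{span}(\mathcal B_0,\,g,\,P\Sigma\beta^\star),\qquad
W_{j+1}=W_j+AW_j+P\Sigma W_j ,
\]
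and let \(j_\star=\lceil M_1^2/\epsilon^2\rceil\). Let \(\mathcal D\) consist of
the nonzero points of an \(\epsilon\)-net of the ball of radius \(2M_1\) in
\(W_{j_\star}\cap g^\perp\). Its size is bounded in terms of \(M\) and
\(\epsilon\).

By orthogonality, there is \(j<j_\star\) for which the projections of
\(\theta\) on \(W_j\) and \(W_{j+1}\) differ by at most \(\epsilon\). Let \(m\)
be the projection on \(W_j\). Then
\begin{equation}\label{eq:orth}
|\ip{\theta-m}{x}|\le\epsilon\|x\|\qquad(x\in W_{j+1}).
\end{equation}
Taking \(x=P\Sigma(m-\beta^\star)\) gives
\[
\|m-\beta^\star\|_\Sigma^2\le\|\theta-\beta^\star\|_\Sigma^2+O(\epsilon)
<R_\delta^\star .
\]
So \(m\) is not \(\delta\)-minimal for \((X_0,y)\). Some \(m'\in\mathcal B\)
has the same first two coordinates of \(\phi\) and satisfies
\(\|m'\|^2<\|m\|^2-\delta\). Choose \(m''\in\mathcal B_0\) with
\(\|\phi(m'')-\phi(m')\|\le\epsilon\), and put \(d_0=m''-m\in W_j\). Then
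\(|\ip g{d_0}|\le\epsilon\), so some point \(d\) of the net is within
\(2\epsilon\) of \(d_0\). Using \eqref{eq:orth} with \(x=Ad_0\),
\begin{align*}
2\ip\theta{Ad_0}+\ip{d_0}{Ad_0}
&=\ip{m''}{Am''}-\ip m{Am}+O(\epsilon)=O(\epsilon),\\
\|\theta+d_0\|^2-\|\theta\|^2&=\|m''\|^2-\|m\|^2\le-\delta+\epsilon .
\end{align*}
The second line gives \(\|d_0\|\ge\delta/(4M_1)\), so \(d\ne0\). The first then
gives
\[
\theta^d=\theta+d-\frac{2\ip\theta{Ad}+\ip d{Ad}}{\ip d{Ad}}\,d
=\theta+d_0+O(\epsilon/\delta).
\]
Take \(\epsilon\) to be a small multiple of \(\delta^2\).
\end{proof}

\begin{lemma}[Moving the saved norm into the null space]\label{lem:transport}
There is a constant \(\kappa\in(0,1/2)\) with the following property. Fix a
unit \(z\in\cN\) and \(x\in\cV\) with \(\|x\|\le\kappa\). There is a list of at
most \(Cn^4\) pairs \((Q,H)\in\SO(n)\times\SO(p)\), with \(Qy=y\), such that
each \(\theta\in\cT\) with \(|\ip\theta z|\le1\) satisfies, for some pair in
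the list,
\[
\|QX_0(H\theta-x)-X_0\theta\|<1,\qquad
2\kappa<\ip{H\theta}z<\frac1{2\kappa}.
\]
\end{lemma}

\begin{proof}
Take \(d\) from Lemma~\ref{lem:short}. For small \(\kappa\),
\[
\delta/4\le\ip\theta z^2+\|P\theta\|^2-\|P\theta^d+x\|^2\le C .
\]
Define \(\theta'\) by replacing the \(z\)-coordinate of \(\theta^d+x\) with the
square root of this quantity. Then \(\|\theta'\|=\|\theta\|\), and
\(\theta'-\theta\) lies in \(E_d=\operatorname{span}(d,x,z)\), which has
dimension two or three. So \(H\theta=\theta'\) for some \(H\in\SO(E_d)\).

Fix a plane \(F_d\subset y^\perp\) containing \(X_0d\). The vectors
\(X_0(\theta'-x)=X_0\theta^d\) and \(X_0\theta\) have equal norms and differ by
an element of \(F_d\). So some \(Q\in\SO(F_d)\) maps the first to the second.

Replace \(H\) and \(Q\) by their nearest points in \(1/n\)-nets of these two
groups, of sizes at most \(Cn^3\) and \(Cn\). The projection of \(\theta\) on
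\(E_d\) is bounded, so \(H\theta\) moves by at most \(C/n\), and
\(QX_0(H\theta-x)\) moves by at most \(C/\sqrt n\). Take the union of the lists
over \(d\in\mathcal D\), and decrease \(\kappa\) if necessary.
\end{proof}

The next lemma transfers this to a typical design. In it, \(\cC\) is a fixed
set of pairs, each consisting of a coefficient vector and a target for its
fitted values.

\begin{lemma}[Solutions in every null direction]\label{lem:wide}
Let \(\log n\le t\le cn\) and \(s\ge0\). Let
\(\cC\subset\{\|b\|\le\rho\}\times\R^n\) not depend on \(\omega\). Suppose that
on an event of probability at least \(e^{-t}\), we have \(O\hb\in\cT\) and there
is \(v\) with \((\hb,v)\in\cC\) and \(\|X\hb-v\|=s\). Then for each \(z,x\) as
in Lemma~\ref{lem:transport}, with probability at least \(1-e^{-t}\), some
\((b,v)\in\cC\) satisfies
\begin{equation}\label{eq:wide}
\bigl|\|Xb-v-UX_0x\|-s\bigr|<C\sqrt t,\qquad
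\|Xb\|<C\sqrt n,\qquad
\kappa<\ip{Ob}z<1/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:null}, adding the condition \(|\ip{O\hb}z|\le1\) leaves
probability at least \(e^{-t}/2\). Hence one fixed pair \((Q,H)\) from
Lemma~\ref{lem:transport} works for \(\theta=O\hb\) on an event of probability
at least \(e^{-t}/(Cn^4)\ge e^{-6t}\). The map
\(\omega\mapsto\omega'=(U',O')=(UQ,HO)\) preserves the law of \(\omega\). On
that event,
\[
\|X(\omega')\hb-U'X_0x-X(\omega)\hb\|<1,\qquad
2\kappa<\ip{O'\hb}z<1/(2\kappa).
\]
So with probability at least \(e^{-6t}\), \eqref{eq:wide} holds with \(1\) in
place of \(C\sqrt t\) and \(2\kappa\) in place of \(\kappa\). Now apply
\eqref{eq:blow}, and note that \(\|(U-U')X_0x\|\le C\sqrt t\) for the nearby
pair used there.
\end{proof}

The inequalities in \eqref{eq:wide} are strict. The existence event is
therefore open in \((\omega,z,x)\), and the pair may be taken from a fixed
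countable dense subset of \(\cC\). Let \(\cF(\omega)\) be the pairs in that
subset that satisfy the first two inequalities with \(x=0\). Say that a family
of pairs \emph{covers} \(z\) if one of them satisfies the third inequality.
Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq:cover}
\Pp\bigl(\cF(\omega)\text{ covers at least half of the unit sphere of }\cN\bigr)
\ge1-2e^{-t}.
\end{equation}

\subsection{Turning null directions into the row space}

Fix a linear isometry \(J:\cV\to\cN\). Let \(R_\eta\in\SO(p)\) act by
\[
R_\eta x=x\cos\eta-Jx\sin\eta,\qquad
R_\eta Jx=x\sin\eta+Jx\cos\eta\qquad(x\in\cV),
\]
and as the identity on the remaining directions. Let \(S\) be uniform on
\(\SO(\cN)\) and independent of \(\omega\). Then
\(\omega_\eta=(U,R_\eta SO)\) has the same law as \(\omega\), and
\begin{equation}\label{eq:tilt}
PR_\eta SOb=POb\cos\eta+w_b\sin\eta,\qquad w_b:=J^\top SOb\in\cV .
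\end{equation}

\begin{lemma}[Steering]\label{lem:steer}
There is a constant \(c_\star>0\) with the following property. Fix \(\omega\),
a unit \(e\in\cV\), and a subfamily of \(\cF(\omega)\) that covers a set of
measure at least \(e^{-c_\star n}\). One can select a pair \((b,v)\) from the
subfamily, as a function of \(z=S^\top Je\), so that
\[
\ip{w_b}e\ge\kappa/2,\qquad\|w_b\|\le C
\]
with probability at least \(1-2e^{-c_\star n}\) over \(S\). Given \(z\), the
vector \(w_b-\ip{w_b}ee\) has second-moment matrix at most \((C/n)I\).
\end{lemma}

\begin{proof}
The vector \(z\) is uniform on the unit sphere of \(\cN\). By (F1), with
probability at least \(1-e^{-c_\star n}\) it is within \(C\sqrt{c_\star n/p}\)
of a covered point. Choose \(c_\star\le1\) so that \(\rho\) times this distance
is at most \(\kappa/2\). Some pair then has
\(\ip{w_b}e=\ip{Ob}z\in[\kappa/2,2/\kappa]\), and we select the first such
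pair. Given \(z\), the projection of \(SOb\) on \(\cN\cap(Je)^\perp\) is uniform
on a sphere of radius at most \(\rho\), in dimension \(p-n-1\). The vector
\(w_b-\ip{w_b}ee\) is its image under \(J^\top\). Since
\(\rho^2/(p-n-1)\le C/n\), the moment bound follows, and (F2) gives the norm
bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Types (S) and (C) begin in the same way. Let \(V=\Psi(\hb,X\hb,y)\), and let
\(t\in[\log n,cn]\) be as chosen below. We may assume \(\Pp(\cE)>e^{-t}\). Let
\(\tau\) be the smallest real number with \(\Pp(\cE,V\le\tau)\ge e^{-t}\). Then
\(\Pp(\cE,V<\tau)\le e^{-t}\), so it suffices to prove
\begin{equation}\label{eq:goal}
\Pp(\cE,\ V\ge\tau)\le Ce^{-t}.
\end{equation}

\begin{proof}[Type (S)]
Take \(t=\min(r^2/C_1^2,c_1n)\) and \(s=C_1\sqrt t\le r\). The constant \(C_1\)
is chosen large, and then \(c_1\) small. Put
\[
\cC=\{(b,v):\ \|b\|\le\rho,\ \ \Psi(b,u,y)<\tau\text{ whenever }\|u-v\|<s\}.
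\]
On \(\cE\cap\{V\le\tau\}\), the center of a descent ball of radius \(s\) gives
the hypothesis of Lemma~\ref{lem:wide}. Fix \(\omega\) in the event of
\eqref{eq:cover}. Each \((b,v)\in\cF(\omega)\) has
\(\|v-Xb\|/s\in[1-C/C_1,1+C/C_1]\). Let \(\psi_{b,v}\in\cV\) be the unit vector
along \(X_0^\top U^\top(v-Xb)\).

Split \(\cV\) into \(\ell=\lceil2/c_\star\rceil\) orthogonal blocks of
dimension at most \(\lceil n/\ell\rceil\), and take a \(1\)-net of the unit
sphere of each block. This gives at most \(\ell\,3^{\lceil n/\ell\rceil}\) unit
vectors. Every unit vector of \(\cV\) has inner product at least
\(1/(2\sqrt\ell)\) with one of them. Hence there is a net point \(e\),
depending on \(\omega\), such that the pairs with
\(\ip{\psi_{b,v}}e\ge1/(2\sqrt\ell)\) cover a set of measure at least
\(e^{-c_\star n}\).

Apply Lemma~\ref{lem:steer} to these pairs. The selected \(\psi_{b,v}\) is
determined by \(\omega\) and \(z\). Chebyshev's inequality therefore gives, with
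probability at least \(3/4\) over \(S\),
\[
\|w_b\|\le C,\qquad
\ip{w_b}{\psi_{b,v}}\ge\frac\kappa{4\sqrt\ell}-\frac C{\sqrt n}\ge c .
\]
The singular values of \(X_0\) are of order \(\sqrt n\), so
\[
\|v-Xb-UX_0w_b\sin\eta\|^2
\le(1+C/C_1)^2s^2-cs\sqrt n\sin\eta+Cn\sin^2\eta .
\]
Take \(\sin\eta=c_2s/\sqrt n\) with \(c_2\) small, and then take \(C_1\) large.
The right side is at most \((1-c)s^2\), with \(c\) independent of \(C_1\). By
\eqref{eq:tilt}, the only other change in the fitted values has norm
\((1-\cos\eta)\|Xb\|\le Cs^2/\sqrt n\). This is an arbitrarily small multiple
of \(s\) when \(c_1\) is small.

Since \(\omega_\eta\) has the law of \(\omega\), we have shown that with
probability at least \(1/2\) some \((b,v)\in\cC\) has \(\|Xb-v\|<(1-c)s\) and
\(\|Xb\|<C\sqrt n\). By \eqref{eq:blow}, with probability at least \(1-e^{-t}\)
some \((b,v)\in\cC\) has
\[
\|Xb-v\|<(1-c)s+C\sqrt t<s .
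\]
For this \(b\), \(\Psi(b,Xb,y)<\tau\). A minimizer then has \(V<\tau\), which
proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Type (C)]
We choose a small constant \(\alpha\), put \(\eta=\alpha^2\), and then take
\(t=c_1n\) with \(c_1\) small enough that \(\epsilon:=C\sqrt{t/n}\) is a small
multiple of \(\eta\). The set
\[
\cC=\{(b,v):\ \|b\|\le\rho,\ \|v\|\le M\sqrt n,\ \Psi(b,v,y)\le\tau\}
\]
is convex, and Lemma~\ref{lem:wide} applies to it with \(s=0\). Define the
linear map
\[
\Gamma_\omega(b,v)=X_0^\dagger U^\top(Xb-v)=POb-X_0^\dagger U^\top v\in\cV .
\]
It vanishes exactly when \(Xb=v\), and its norm is below \(\epsilon\) on
\(\cF(\omega)\). Let
\(\mathcal K=\Gamma_\omega(\cC)\cap\{\|x\|\le2\kappa\}\). Call \(\omega\)
\emph{good} if the event in \eqref{eq:cover} holds and at least half of the
sphere of radius \(\kappa\) in \(\cV\) is within \(\epsilon\) of
\(\mathcal K\). Lemma~\ref{lem:wide} and Fubini's theorem show that \(\omega\)
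is good with probability at least \(1-4e^{-t}\).

\emph{Step 1: the image contains a ball.} Fix a good \(\omega\). Let
\(\mathcal U\) be the set of unit \(\psi\in\cV\) with
\(\sup_{x\in\mathcal K}\ip\psi x\le\alpha\). On half of the sphere of radius
\(\kappa\), the \(1\)-Lipschitz function
\(x\mapsto\sup_{\psi\in\mathcal U}\ip\psi x\) is at most
\(\alpha+\epsilon\le2\alpha\). By concentration, \(\mathcal U\) has Gaussian
width at most \(C\alpha\sqrt n\). By (F3), it has a \(\sqrt\alpha\)-net of size
at most \(e^{C\alpha n}\le e^{c_\star n/2}\).

Apply Lemma~\ref{lem:steer} to each net point. With probability \(1-o(1)\) over
\(S\), each \(\psi\in\mathcal U\) has a pair in \(\cF(\omega)\) with
\(\ip{w_b}\psi\ge\kappa/2-C\sqrt\alpha\ge\kappa/4\). For that pair,
\eqref{eq:tilt} gives
\[
\ip{\Gamma_{\omega_\eta}(b,v)}\psi
\ge(\kappa/4)\sin\eta-\epsilon-C\eta^2\ge\kappa\eta/8 .
\]

For the other directions, take an \(\alpha/2\)-net of \(\mathcal K\) with at
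most \((C/\alpha)^n\) points, and fix a preimage in \(\cC\) of each. These
preimages have \(\|POb\|\le C\). By (F2), with probability \(1-o(1)\) they all
have \(\|w_b\|\le C\sqrt{\log(1/\alpha)}\). For each unit
\(\psi\notin\mathcal U\), one of them then satisfies
\[
\ip{\Gamma_{\omega_\eta}(b,v)}\psi
\ge\alpha/2-C\eta\sqrt{\log(1/\alpha)}\ge\kappa\eta/8 .
\]

So with probability at least \(1/2\), the support function of
\(\Gamma_\omega(\cC)\) is at least \(\kappa\eta/8\) in every direction. Passing
to a nearby \(\omega'\) as in \eqref{eq:blow} moves \(\Gamma_\omega\) by at most
\(C\sqrt{t/n}\), uniformly on \(\cC\). Hence, with probability at least
\(1-e^{-t}\), the convex set \(\Gamma_\omega(\cC)\) contains the closed ball of
radius \(\kappa\eta/16\) about zero.

\emph{Step 2: the minimizer cannot be unique at level \(\tau\).} Suppose that
this inclusion holds, that \(\omega\) is good, and that
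\(\cE\cap\{V\ge\tau\}\) occurs. A zero of \(\Gamma_\omega\) in \(\cC\) has
\(v=Xb\) and objective value at most \(\tau\le V\). By uniqueness,
\((\hb,X\hb)\) is the only zero.

A linear map takes the relative interior of a convex set onto the relative
interior of its image \citep[Theorem~6.6]{Rockafellar}. The zero therefore
lies in the relative interior of \(\cC\). As it is the only zero,
\(\Gamma_\omega\) is injective on the affine hull of \(\cC\), which must have
dimension at most \(n\).

Put \(\zeta=16\epsilon/(\kappa\eta)\). If \((b,v)\in\cF(\omega)\), then
\(\Gamma_\omega(b,v)/\zeta\) is the image of some \((b',v')\in\cC\).
Injectivity gives \(b-\hb=\zeta(b'-\hb)\). All these vectors \(b\) thus lie in
an at most \(n\)-dimensional ball of radius \(2\rho\zeta\) about \(\hb\). By
(F2), for at least three quarters of the unit vectors \(z\in\cN\),
\[
\sup_{(b,v)\in\cF(\omega)}\ip{Ob}z
\le C\rho/\sqrt p+C\rho\zeta\sqrt{n/p}
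\le C/\sqrt n+C\epsilon/\eta<\kappa .
\]
This contradicts goodness. Hence \eqref{eq:goal} holds with \(C=5\).
\end{proof}

\begin{proof}[Type (I)]
We may assume \(\|\varphi(y)\|\le2M\sqrt n\), since otherwise \(\cG\) is empty.
For \(d\in\mathcal D\) and \(\theta=O\hb\), on \(\cG\),
\[
|\ip\theta{Ad}|=n^{-1}|\ip{X\hb}{UX_0d}|
\le n^{-1}|\ip{\varphi(y)}{UX_0d}|+C\|d\|/\log n .
\]
The direction of \(UX_0d\) is uniform in \(y^\perp\). By (F2), outside an event
of probability \(Ce^{-cn}\), the right side is below any prescribed small
constant times \(\|d\|\), for all \(d\in\mathcal D\). Then
\(\|\theta^d\|^2>\|\theta\|^2-\delta/2\) for all \(d\in\mathcal D\), and
Lemma~\ref{lem:short} gives \(\theta\notin\cT\).
\end{proof}

\begin{proof}[Type (P)]
We may assume that the Lipschitz condition holds for the fixed \(y\). For
\(B\subset\R^p\), put
\[
Z_\omega(B)=\int\mathbf 1\{Ob\in B\}\,e^{-\Psi(b,X(\omega)b,y)}\,\pi(db).
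\]
Fix a unit \(z\in\cN\). Lemma~\ref{lem:transport}, with \(x=0\), splits
\(\cT\cap\{|\ip\theta z|\le1\}\) into at most \(Cn^4\) cells \(B_i\), one for
each pair \((Q_i,H_i)\). By Lemma~\ref{lem:null}, it suffices to bound the
expected posterior mass of their union. Let
\[
B^\circ=\{\|\theta\|\le\rho,\ \|X_0\theta\|\le M\sqrt n+1\},\qquad
B'=B^\circ\cap\{\ip\theta z>\kappa\}.
\]
The Lipschitz condition gives
\begin{equation}\label{eq:Z}
Z_{(U,O)}(B_i)\le e^{L\sqrt n}\,Z_{(UQ_i,H_iO)}(B').
\end{equation}
By \eqref{eq:null}, \(Z_{(U,SO)}(B^\circ)\) does not depend on \(S\). By (F2),
the average of \(Z_{(U,SO)}(B')\) over \(S\) is at most
\(e^{-2c_3n}Z_\omega(B^\circ)\) for a constant \(c_3>0\). Markov's inequality
then gives \(Z_\omega(B')\le e^{-c_3n}Z_\omega(B^\circ)\) with probability at
least \(1-e^{-c_3n}\).

Let \(t=c_1n\), and choose \(Z_\star\) with
\[
\Pp\{Z_\omega(B^\circ)>Z_\star\}\le e^{-t}
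\le\Pp\{Z_\omega(B^\circ)\ge Z_\star\}.
\]
The maps in \eqref{eq:Z} preserve the law of \(\omega\). So outside an event of
probability \(Cn^4(e^{-t}+e^{-c_3n})\), every cell has
\(Z_\omega(B_i)\le e^{L\sqrt n-c_3n}Z_\star\). On the other hand,
\eqref{eq:blow} and the Lipschitz condition give
\(Z_\omega(\R^p)\ge e^{-CL\sqrt{nt}}Z_\star\) with probability at least
\(1-e^{-t}\). For small \(c_1\), the posterior mass of \(\bigcup_iB_i\) is at
most \(e^{-c_3n/2}\) on these events.
\end{proof}

\section{Proofs for Case II}\label{app:spike}

Spectral estimators and \(R^\star_\delta\) can be analyzed at \(O=I\). Write the
first \(k\) columns of \(X/\sqrt n\) as \(W\Lambda^{1/2}\), where
\(\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_k)\). Put
\(D=\operatorname{diag}(q_1,\ldots,q_k)\),
\(\gamma=(\sqrt{\lambda_j}\beta_j^\star)_{j\le k}\) and
\(\bar y=y/\sqrt n\). Since \(\sum_{j>k}\lambda_j^2\le na\lambda_{k+1}\), (F4)
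and the law of large numbers give, in probability and in operator norm,
\begin{equation}\label{eq:limits}
K-aI-W\Lambda W^\top\to0,\quad W^\top W\to I,\quad
W^\top\bar y\to\gamma,\quad
\|\bar y\|^2\to\|\gamma\|^2+\sigma_\varepsilon^2 .
\end{equation}
Thus \(aK^{-1}=I-WDW^\top+o(1)\). For \(m\) in the row space, let
\(u=Xm/\sqrt n\) and let \(m_H\) be the first \(k\) coordinates of \(m\). Then
\(\Lambda^{1/2}m_H=\Lambda W^\top K^{-1}u\), and so
\begin{equation}\label{eq:head}
a\|m\|^2=\|u\|^2-u^\top WDW^\top u+o(\|u\|^2),\qquad
\Lambda^{1/2}m_H=DW^\top u+o(\|u\|).
\end{equation}
The risk of \(m\) is \(\|\Lambda^{1/2}m_H-\gamma\|^2\) plus a tail term in
\([0,\lambda_{k+1}\|m\|^2]\). In this notation
\(\Ds=\inf_c\|cD\gamma-\gamma\|^2\).

\begin{lemma}[The limiting problem]\label{lem:limit}
Let \(W\in\R^{(k+2)\times k}\) have orthonormal columns, and let
\(\bar y\notin\operatorname{range}(W)\) satisfy \(W^\top\bar y=\gamma\ne0\).
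Suppose that \(u\) maximizes \(u^\top WDW^\top u\) among vectors with the same
norm and the same inner product with \(\bar y\). Then \(h=DW^\top u\) satisfies
\(\|h-\gamma\|^2\ge\Ds\). If \(u\ne0\), then \(h\ne0\).
\end{lemma}

\begin{proof}
If \(u=c\bar y\), then \(h=cD\gamma\) and both claims hold. Otherwise (F5),
applied in \(\bar y^\perp\), gives \(\mu\) and \(c\) with
\[
Wh=\mu u+c\bar y,\qquad WDW^\top\preceq\mu I\ \text{ on }\bar y^\perp .
\]
The range of \(W\) is not contained in the span of \(\bar y\), so \(\mu>0\). In
particular \(h\ne0\). If \(k=1\), then \(\Ds=0\), so assume \(k\ge2\).

Applying \(W^\top\) to the first relation shows that
\((D^{-1}-\mu^{-1}I)h\) is a multiple of \(\gamma\). Let \(\Pi\) project on
\(\gamma^\perp\), and let \(B=\Pi D^{-1}\Pi\) act on \(\gamma^\perp\). A unit
\(x\perp\gamma\) has \(Wx\perp\bar y\), so \(x^\top Dx\le\mu\). By
Cauchy--Schwarz, \(x^\top D^{-1}x\ge1/\mu\). Thus \(B\succeq\mu^{-1}I\).

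The vector \(D\gamma\) is a positive multiple of \(\gamma+\xi_0\) for some
\(\xi_0\perp\gamma\), and then \(\Pi D^{-1}\gamma=-B\xi_0\). Write
\(h=s\gamma+\xi\) with \(\xi\perp\gamma\). The equation
\(\Pi(D^{-1}-\mu^{-1}I)h=0\) becomes
\[
s\xi_0=(I-\mu^{-1}B^{-1})\xi .
\]
The matrix on the right lies between \(0\) and \(I\), so
\(\|\xi\|\ge|s|\|\xi_0\|\). Therefore
\[
\|h-\gamma\|^2=(s-1)^2\|\gamma\|^2+\|\xi\|^2
\ge\|s(\gamma+\xi_0)-\gamma\|^2\ge\Ds.\qedhere
\]
\end{proof}

\begin{lemma}[The benchmark in the head--tail model]\label{lem:benchmark}
For every \(\epsilon>0\) there is \(\delta>0\) such that
\(\Pp(R^\star_\delta\ge\Ds-\epsilon)\to1\).
\end{lemma}

\begin{proof}
Suppose not. Then there is a deterministic sequence of samples along which
\eqref{eq:limits} holds, together with \(\delta_n\to0\) and
\(\delta_n\)-minimal vectors \(m_n\) of risk below \(\Ds-\epsilon\). Identify a
\((k+2)\)-dimensional space containing \(u_n\), \(\bar y\) and the columns of
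\(W\) isometrically with \(\R^{k+2}\). Along a subsequence, \(W\) and \(\bar y\)
converge. The limits satisfy the conditions of Lemma~\ref{lem:limit}, because
\(\sigma_\varepsilon>0\).

If \(u_n\) is bounded, pass to a limit \(u\). Any competitor of \(u\) is its
image under an orthogonal map fixing the limit of \(\bar y\). Such a map is a
limit of orthogonal maps fixing the sample vectors \(\bar y\). By
\(\delta_n\)-minimality and \eqref{eq:head}, \(u\) is therefore a maximizer in
Lemma~\ref{lem:limit}. The lemma gives
\(\liminf\Risk(m_n)\ge\Ds\), a contradiction.

If \(\|u_n\|\to\infty\) along a subsequence, apply the same argument to
\(u_n/\|u_n\|\). Its limit is a unit maximizer. Since the risks are bounded,
\eqref{eq:head} gives \(h=0\) for this limit, which again contradicts
Lemma~\ref{lem:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Assumption~\ref{ass:general} holds for a fixed large \(M\) and all large \(n\),
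because \(\sum_{j>2n}\lambda_j\ge na-2n\lambda_{k+1}\). The proof of
Theorem~\ref{thm:general} is unchanged if this \(M\) differs from the one in
Definition~\ref{def:endpoint}, with constants depending on both. Part (a)
follows from that theorem and Lemma~\ref{lem:benchmark}, since
\(\min(r^2,n)\ge\log^2n\) and \(R^\star_\delta\) increases as \(\delta\)
decreases. The constants do not depend on the tail, and
Lemma~\ref{lem:benchmark} does not involve \(M\) or \(L\). A diagonal argument
therefore allows \(M,L\to\infty\) slowly.

For a fixed continuous filter \(f\), the row-space estimator with fitted values
\(f(K)y\) has \(W^\top u\to f(aI+\Lambda)\gamma\), by \eqref{eq:limits} and
polynomial approximation. Its norm is bounded, so \eqref{eq:head} gives
\begin{equation}\label{eq:filter}
\Risk\longrightarrow\sum_{j\le k}\Theta_j\{1-q_jf(a+\lambda_j)\}^2 .
\end{equation}
In (b), the filter \(c\mu/(\mu+\alpha_n)\) tends to \(c\) uniformly on the
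spectrum of \(K\), so the limit is \(\Ds\). In (c),
\(f(\mu)=\mu\int_0^te^{-(\mu-a)s}\,ds\), and
\(q_jf(a+\lambda_j)=1-e^{-t\lambda_j}\). A diagonal argument allows
\(t\to\infty\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Let \(M=M_n\) and \(L=M_n^2\) grow slowly enough for
Theorem~\ref{thm:shape}(a), and let \(\gamma_T\to\infty\) with
\(\gamma_T=o(M_n^2)\). If \(\Risk(b)\le\Ds\le\Theta_H\), then
\(\|Ob\|_\Sigma^2\le4\Theta_H\), and so \(\|b\|^2\le4\Theta_H\gamma_T/a\). With
probability tending to one, \(\widehat\mu_1\le a+\lambda_1+1\), and then every
such \(b\) has \(\|Xb\|\le M_n\sqrt n\). On the event \(\|y\|\le M_n\sqrt n\),
the true negative log-likelihood has Lipschitz constant at most
\(3M_n\sqrt n/\sigma_\varepsilon^2\le L\sqrt n\) on the required ball. The
posterior statement is thus a case of type (P).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Advani and Ganguli(2016)]{Advani}
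M.~Advani and S.~Ganguli. Statistical mechanics of optimal convex inference in
high dimensions. \emph{Physical Review X}, 6, 2016.

\bibitem[Ali et~al.(2019)]{Ali}
A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani. A continuous-time view of early
stopping for least squares regression. \emph{AISTATS}, 2019.

\bibitem[Amelunxen et~al.(2014)]{ALMT}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase
transitions in convex programs with random data. \emph{Information and
Inference}, 3, 2014.

\bibitem[Bean et~al.(2013)]{Bean}
D.~Bean, P.~J. Bickel, N.~El~Karoui, and B.~Yu. Optimal M-estimation in
high-dimensional regression. \emph{Proceedings of the National Academy of
Sciences}, 110, 2013.

\bibitem[Celentano and Montanari(2022)]{CM}
M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional
regression with convex penalties. \emph{Annals of Statistics}, 50, 2022.

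\bibitem[Dauber et~al.(2020)]{Dauber}
A.~Dauber, M.~Feder, T.~Koren, and R.~Livni. Can implicit bias explain
generalization? Stochastic convex optimization as a case study.
\emph{NeurIPS}, 2020.

\bibitem[Kale et~al.(2021)]{Kale}
S.~Kale, A.~Sekhari, and K.~Sridharan. SGD: the role of implicit
regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.

\bibitem[Kim et~al.(2026)]{Kim}
J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee, and J.~Wu. Principal component
regression dominates all monotone spectral filters for linear regression.
arXiv:2609.39440, 2026.

\bibitem[Kobak et~al.(2020)]{Kobak}
D.~Kobak, J.~Lomond, and B.~Sanchez. The optimal ridge penalty for real-world
high-dimensional data can be zero or negative due to the implicit ridge
regularization. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Meckes(2019)]{Meckes}
E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}.
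Cambridge University Press, 2019.

\bibitem[Mor\'e and Sorensen(1983)]{MS}
J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step. \emph{SIAM
Journal on Scientific and Statistical Computing}, 4, 1983.

\bibitem[Robins and Ritov(1997)]{RR}
J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA)
asymptotic theory for semi-parametric models. \emph{Statistics in Medicine},
16, 1997.

\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sonthalia et~al.(2024)]{Sonthalia}
R.~Sonthalia, J.~Lok, and E.~Rebrova. On regularization via early stopping for
least squares regression. arXiv:2406.04425, 2024.

\bibitem[Tan et~al.(2026)]{Tan}
B.~Tan, A.~Yang, and C.~Rush. Spectral dependence of convex regularization:
fundamental limits under right-rotationally invariant designs.
arXiv:2608.07432, 2026.

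\bibitem[Tsigler and Bartlett(2023)]{TB}
A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press,
2018.

\bibitem[Wu et~al.(2025)]{Wu}
J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee, and B.~Yu. Risk comparisons in
linear regression: implicit regularization dominates explicit regularization.
arXiv:2509.17251, 2025.

\bibitem[Zhao(2026)]{Zhao}
P.~Zhao. Beyond negative-ridge endpoints: mixed-sign spectral regularization
via negative-shifted gradient descent. arXiv:2607.22474, 2026.

\end{thebibliography}

\end{document}
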